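\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\re{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\eps{\varepsilon}
\def\dist{{\rm dist}}

\title{A Short Proof of the Polynomial Error Bound\\
for Distributed Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
\noindent A network of $n$ agents can minimize a sum of convex
functions by alternating local averaging with subgradient steps.
Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis gave an error bound for
this method that is polynomial in $n$, even when the network changes
over time. We prove their bound from first principles, with a
steady-state term smaller by a factor of at least $3n$. The whole
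analysis of the network is one induction on sums of estimates over
sets of agents. We then show that the extension of the bound to
quantized estimates is false as stated in their paper. The same
induction proves a corrected bound for their quantized method. It
also proves the bound they stated, provided that each agent carries
its rounding error over to the next step.
\end{abstract}

\section{Introduction}

When the data of an optimization problem are spread over a network,
the accuracy that local computation can reach depends on how far the
agents drift apart. Controlling this disagreement is the hard part of
the analysis, particularly when links come and go and the network
need not be connected at any single time.

The standard model is the problem
\begin{equation}\label{problem}
\min_{x\in\re^m}\ f(x),\qquad f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
in which agent $i$ alone has access to the convex function
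$f_i:\re^m\to\re$. Nedi\'c and Ozdaglar \cite{NO} introduced a
distributed subgradient method for this problem and bounded its error
by a quantity exponential in $n$. Nedi\'c, Olshevsky, Ozdaglar, and
Tsitsiklis \cite[Theorem 1]{source} made the bound polynomial, and
stated an extension to quantized estimates \cite[Theorem 2]{source}.

In this paper, we give a short, self-contained proof of the first of
these theorems, with the same hypotheses and a stronger conclusion
(Theorem \ref{main}). The idea is to bound the total deviation from
the mean of every set $S$ of agents at once, in terms of
$|S|(n-|S|)$. An averaging step replaces $S$ by a random set of the
same expected size, and the concavity of the bound pays for the
subgradient steps. The second theorem cannot be proved as stated,
because it is false (Proposition \ref{false}). We supply the term
that it lacks (Theorem \ref{rounded}), and we recover the stated
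bound for a slightly modified method (Theorem \ref{feedback}).

The proof in \cite{source} rests on the contraction of the sample
variance established in \cite[Lemmas 1--5]{avg} (see also
\cite[Ch.~4]{thesis}). There, the loss of variance is expanded in the
entries of $A'A$, the agents are sorted, each gap between consecutive
values is charged to the first communication across it, and the
squared gaps are compared with the variance. The contraction is then
turned into an estimate for products of weight matrices, which is
summed along the unrolled iteration and used to compare the iterates
with a stopped process. Lemma \ref{disagreement} below replaces this
entire chain. The shorter polynomial analyses known to us take a
contraction as their input, either for each matrix, as in the survey
\cite{survey}, or for each window of time, as in \cite{Alg}. We
neither assume nor prove a contraction estimate.

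Our argument borrows from several sources. Bounding sums over sets by
a concave function of their size, by induction on time, is the method
of Lov\'asz and Simonovits \cite{LS}; a version with random sets is
due to Morris and Peres \cite{MP}. Our random set is one step of the
voter model, for which a quadratic potential is classical
\cite[Ch.~14]{AF}. Concave potentials are applied to that model on
time-varying graphs in \cite{BGKM,RDL}. Waiting for an edge to cross
a cut, and gaining $\eta/2$ when it does, comes from \cite{avg}. What
we add is the direct use of these ideas on the perturbed,
vector-valued iteration. The subgradient estimate in Lemma
\ref{step} is standard (cf.\ \cite{NO}). The modified quantized
method uses the average-preserving rule of \cite{FCFZ}, a form of
error feedback, and the auxiliary sequence in Section \ref{quant} is
the virtual iterate of \cite{SCJ,KRSJ}. Examples in which biased
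compression defeats other gradient methods appear in \cite{KRSJ}.

Section \ref{method} describes the method and contains the complete
proof of the polynomial bound. Section \ref{quant} treats
quantization, and Section \ref{concl} concludes.

\vskip .2pc
\noindent{\bf Notation and Basic Notions.}
The norm is Euclidean, and a prime denotes transposition. A
nonnegative matrix is {\it doubly stochastic} if each of its rows and
columns sums to 1. A {\it subgradient} of a convex function $F$ at
$x$ is a vector $d$ such that $F(z)\ge F(x)+d'(z-x)$ for every $z$.
We write $f^*$ for the optimal value in (\ref{problem}), $X^*$ for
the set of minimizers, and $\dist(z)$ for the distance from $z$ to
$X^*$. The mean of vectors $v_1,\ldots,v_n$ is denoted by $\bar v$.
For the agents' estimates $x_i(k)$, the network average and the time
averages are
\[
y(k)=\frac1n\sum_{i=1}^n x_i(k),\qquad
\hat x_i(k)=\frac1k\sum_{h=0}^{k-1}x_i(h).
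\]

\section{Distributed Subgradient Method}\label{method}

Let $V=\{1,\ldots,n\}$ be the set of agents, and fix a stepsize
$\alpha>0$. At time $k=0,1,\ldots$, agent $i$ computes a subgradient
$d_i(k)$ of $f_i$ at its estimate $x_i(k)\in\re^m$ and sets
\begin{equation}\label{dsm}
x_i(k+1)=\sum_{j=1}^n a_{ij}(k)x_j(k)-\alpha d_i(k).
\end{equation}
We call $(j,i)$ an {\it edge at time $k$} if $a_{ij}(k)>0$. The edge
{\it leaves} a set $S\subseteq V$ if $j\in S$ and $i\notin S$. The
following hypotheses are those of \cite{source}.

\begin{assumption}\label{weights}
Every matrix $A(k)=[a_{ij}(k)]$ is doubly stochastic, its diagonal
entries are positive, and its positive entries are at least
$\eta$, where $0<\eta\le1$ does not depend on $k$.
\end{assumption}

\begin{assumption}\label{conn}
For some integer $B\ge1$, the edges that occur during any block of
times $\{\ell B,\ldots,(\ell+1)B-1\}$, $\ell=0,1,\ldots$, form a
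strongly connected graph on $V$.
\end{assumption}

\begin{assumption}\label{bounded}
The set $X^*$ is nonempty. For some $L>0$, all subgradients of all
the $f_i$ have norm at most $L$, and $\|x_i(0)\|\le\alpha L$ for all
$i$.
\end{assumption}

The network will enter our bounds through the constant
\[
D=\frac{2n^2B}{\eta}\ \ge\ 2 .
\]

\subsection{Preliminary Results}

We first show that averaging keeps the agents together under
arbitrary bounded perturbations.

\begin{lemma}\label{disagreement}
Under Assumptions \ref{weights} and \ref{conn}, suppose that
\[
x_i(k+1)=\sum_{j=1}^n a_{ij}(k)x_j(k)+p_i(k),
\]
where $\|x_i(0)\|\le\eps$ and $\|p_i(k)\|\le\eps$ for all $i,k$. Then
\[
\|x_i(k)-y(k)\|\le D\eps\qquad\hbox{for all $i$ and $k$.}
\]
\end{lemma}

\vskip .2pc
\begin{proof}
Put $\delta=n\eps/2$ and, for $S\subseteq V$,
\[
u_S(k)=\sum_{i\in S}\big(x_i(k)-y(k)\big),\quad
\phi(S)=|S|\,(n-|S|).
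\]
If $v_1,\ldots,v_n$ have norm at most $\eps$, then, because
$\phi(S)\le n^2/4$,
\begin{equation}\label{delta}
\Big\|\sum_{i\in S}(v_i-\bar v)\Big\|
=\frac1n\Big\|\sum_{i\in S,\,j\notin S}(v_i-v_j)\Big\|\le\delta .
\end{equation}

{\it One step.} Fix $S$ and $k$, and let $w_j=\sum_{i\in S}a_{ij}(k)$.
Double stochasticity gives $0\le w_j\le1$, $\sum_j w_j=|S|$, and
$y(k+1)=y(k)+\bar p(k)$. Hence $u_S(k+1)$ equals
\[
\sum_{j=1}^n w_j\big(x_j(k)-y(k)\big)
+\sum_{i\in S}\big(p_i(k)-\bar p(k)\big).
\]
Let $T$ be a random set that contains each $j$ independently with
probability $w_j$. The first sum is $\Ex\,u_T(k)$, so by
(\ref{delta}),
\begin{equation}\label{onestep}
\|u_S(k+1)\|\le\Ex\,\|u_T(k)\|+\delta .
\end{equation}
If no edge leaves $S$ at time $k$, then $w_j=1$ on $S$, hence $w_j=0$
elsewhere, and $T=S$. If an edge $(j,i)$ leaves $S$, then
$w_j\ge a_{jj}(k)\ge\eta$ and $1-w_j\ge a_{ij}(k)\ge\eta$. One of
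$w_j$ and $1-w_j$ is at least $1/2$, so
${\rm Var}\,|T|\ge w_j(1-w_j)\ge\eta/2$. Since $\Ex\,|T|=|S|$, in
this case we have
\begin{equation}\label{gain}
\Ex\,\phi(T)=\phi(S)-{\rm Var}\,|T|\le\phi(S)-\eta/2 .
\end{equation}

{\it Induction.} Let $c=4B\delta/\eta$. We show by strong induction
on $k$ that
\begin{equation}\label{claim}
\|u_S(k)\|\le c\,\phi(S)+2B\delta\qquad\hbox{for all }S\subseteq V.
\end{equation}
We may assume $S\ne\emptyset,V$, since otherwise $u_S(k)=0$. Let
$t\in\{0,\ldots,k\}$ be smallest such that no edge leaves $S$ at any
time $h$ with $t\le h<k$. Any $2B$ consecutive times contain a block,
so $k-t\le2B-1$ by Assumption \ref{conn}.

If $t>0$, an edge leaves $S$ at time $t-1$. Applying (\ref{onestep}),
the induction hypothesis, and (\ref{gain}) at that time, we get
\[
\|u_S(t)\|\le c\Big(\phi(S)-\frac\eta2\Big)+2B\delta+\delta
=c\,\phi(S)+\delta .
\]
If $t=0$, the same bound follows from (\ref{delta}). In each of the
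remaining $k-t$ steps we have $T=S$, so by (\ref{onestep}) the norm
grows by at most $\delta$. This proves (\ref{claim}).

For $S=\{i\}$, the right side of (\ref{claim}) is
$c(n-1)+2B\delta\le cn=D\eps$.
\end{proof}

\vskip .2pc
The only other ingredient is the usual estimate for one subgradient
step, with the subgradients taken at nearby points.

\begin{lemma}\label{step}
Under Assumption \ref{bounded}, let $x_1,\ldots,x_n$ lie within
distance $r$ of a point $z$. Let $d_j$ be a subgradient of $f_j$ at
$x_j$, and put $z^+=z-\alpha\bar d$. Then, for every $i$,
\begin{align*}
f(x_i)\le f^*&+\frac{n}{2\alpha}\big(\dist^2(z)-\dist^2(z^+)\big)\\
&+\frac{n\alpha L^2}{2}+3nLr .
\end{align*}
\end{lemma}

\vskip .2pc
\begin{proof}
Let $x^*$ be the point of $X^*$ nearest to $z$. Each $f_j$ is
$L$-Lipschitz, so
\begin{align*}
f_j(x_i)&\le f_j(x_j)+2Lr\\
&\le f_j(x^*)+d_j'(x_j-x^*)+2Lr\\
&\le f_j(x^*)+d_j'(z-x^*)+3Lr .
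\end{align*}
Summing over $j$ gives $f(x_i)\le f^*+n\bar d\,'(z-x^*)+3nLr$. To
bound the inner product, expand $\|z^+-x^*\|^2$, which yields
\[
\dist^2(z^+)\le\dist^2(z)-2\alpha\bar d\,'(z-x^*)+\alpha^2L^2 .
\]
The lemma follows by combining the last two inequalities.
\end{proof}

\subsection{Convergence time}

Once their constants are substituted, both theorems of \cite{source}
assert that, for all $i$ and $k\ge1$,
\begin{equation}\label{target}
f(\hat x_i(k))\le f^*+\frac{n\,\dist^2(y(0))}{2\alpha k}+\Gamma(\eps),
\end{equation}
where
\begin{gather*}
\Gamma(\eps)=\frac{\alpha L^2}{2}+6nLC_1\eps,\\
C_1=1+\frac{nB}{\beta(1-\beta)},\qquad \beta=1-\frac{\eta}{4n^2}.
\end{gather*}
In the unquantized theorem $\eps=\alpha L$, and $\Gamma(\alpha L)$ is
written there as $\alpha L^2(1+8nC_1)/2+2\alpha nL^2C_1$. Since
$C_1\ge nB/(1-\beta)=2nD$, we have
\begin{equation}\label{slack}
\Gamma(\eps)\ge12n^2LD\eps .
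\end{equation}

\begin{theorem}\label{main}
Under Assumptions \ref{weights}--\ref{bounded}, the method
(\ref{dsm}) satisfies, for all $i$ and $k\ge1$,
\[
f(\hat x_i(k))\le f^*+\frac{n\,\dist^2(y(0))}{2\alpha k}
+4nD\alpha L^2 .
\]
In particular, (\ref{target}) holds with $\eps=\alpha L$.
\end{theorem}

\vskip .2pc
\begin{proof}
Lemma \ref{disagreement} gives $\|x_j(h)-y(h)\|\le D\alpha L$, and
averaging (\ref{dsm}) over the agents gives
$y(h+1)=y(h)-\alpha\bar d(h)$. Apply Lemma \ref{step} with $z=y(h)$
and $r=D\alpha L$, and average over $h=0,\ldots,k-1$. The squared
distances telescope, and the left side is at least $f(\hat x_i(k))$
by convexity. The constant term is
$n\alpha L^2(\frac12+3D)\le4nD\alpha L^2$. By (\ref{slack}), this is
at most $\Gamma(\alpha L)/(3n)$.
\end{proof}

\vskip .2pc
This completes the proof of \cite[Theorem 1]{source}. The
steady-state term is $8\alpha L^2n^3B/\eta$ here, against at least
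$24\alpha L^2n^4B/\eta$ there.

\section{Quantization effects}\label{quant}

Suppose now that all entries of the estimates, including the initial
ones, must be integer multiples of $1/Q$. The method proposed in
\cite{source} is
\begin{equation}\label{qdsm}
x_i(k+1)=q\Big(\sum_{j=1}^n a_{ij}(k)x_j(k)-\alpha d_i(k)\Big),
\end{equation}
where $d_i(k)$ is again a subgradient of $f_i$ at $x_i(k)$, and $q$
rounds each entry to a multiple of $1/Q$. Both rounding down and
rounding to the nearest multiple are mentioned in \cite{source}, and
we allow $q$ to be either. For each rule, the entries of $v-q(v)$ lie
in a fixed interval of length $1/Q$ that contains 0. Throughout this
section,
\[
\rho=\frac{\sqrt m}{Q},\qquad \eps=\alpha L+\rho .
\]
Thus a rounding error has norm at most $\rho$, and so does the
difference of two rounding errors.

Theorem 2 of \cite{source} asserts (\ref{target}), with this $\eps$,
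for the method (\ref{qdsm}). However, rounding can cancel every
subgradient step, no matter how far away the optimum is.

\begin{proposition}\label{false}
Let $m=1$. For any $n$, $\alpha$, $L$, $Q$, any weights satisfying
Assumptions \ref{weights} and \ref{conn}, and either rounding rule,
there are functions and initial estimates satisfying Assumption
\ref{bounded} for which (\ref{qdsm}) violates (\ref{target}) for all
large $k$.
\end{proposition}

\vskip .2pc
\begin{proof}
Let $s=\min\{L,1/(4\alpha Q)\}$ and $M>\Gamma(\eps)/(ns)$. Take
$f_i(x)=s|x-M|$ and $x_i(0)=0$ for all $i$. Since $q(\alpha s)=0$,
all estimates stay at 0. Hence
$f(\hat x_i(k))-f^*=nsM>\Gamma(\eps)$ for every $k$, while the term
$nM^2/(2\alpha k)$ in (\ref{target}) tends to 0.
\end{proof}

\vskip .2pc
The gap in \cite{source} is in the first inequality of the proof of
its Lemma 3, which omits the rounding errors from the recursion for
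$y(k)$. Accounting for them gives the following bound.

\begin{theorem}\label{rounded}
Under Assumptions \ref{weights}--\ref{bounded}, the method
(\ref{qdsm}) satisfies, for all $i$ and $k\ge1$,
\begin{align*}
f(\hat x_i(k))\le f^*&+\frac{n\,\dist^2(y(0))}{2\alpha k}+4nLD\eps\\
&+n\rho\,\min\Big\{\frac{3Lk}{2},\ \frac{M_k}{\alpha}\Big\},
\end{align*}
where $M_k=\max_{h\le k}\dist(y(h))$. In particular, (\ref{target})
holds for $k\le5nD\eps/\rho$.
\end{theorem}

\vskip .2pc
\begin{proof}
Subgradient step and rounding together perturb the averaging by at
most $\eps$, so $\|x_j(h)-y(h)\|\le D\eps$ by Lemma
\ref{disagreement}. Moreover, $y(h+1)$ is within $\rho$ of
$y(h)-\alpha\bar d(h)$. We apply Lemma \ref{step} in two ways. Each
time we average over $h<k$ as in Theorem \ref{main}, and use
$n\alpha L^2/2+3nLD\eps\le4nLD\eps$.

First, define
\begin{equation}\label{virtual}
z(0)=y(0),\qquad z(h+1)=z(h)-\alpha\bar d(h).
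\end{equation}
Then $\|z(h)-y(h)\|\le h\rho$, so we may take $z=z(h)$ and
$r=D\eps+h\rho$. The additional term is $3nL\rho(k-1)/2$.

Second, take $z=y(h)$ and $r=D\eps$. The numbers $a=\dist(y(h+1))$
and $b=\dist(z^+)$ differ by at most $\rho$, so
$b^2\ge a^2+2a(b-a)\ge a^2-2\rho M_k$. The squared distances now
telescope at an additional cost of $n\rho M_k/\alpha$.

Finally, if $k\le5nD\eps/\rho$, then $3nL\rho k/2\le8n^2LD\eps$, and
(\ref{target}) follows from (\ref{slack}).
\end{proof}

\vskip .2pc
When $q$ rounds down, the error can indeed grow linearly in $k$, even
from an optimal starting point. Take $n=2$, $m=Q=1$, $\alpha=1/8$,
and all weights equal to $1/2$. Let $f_1(x)=x$ and $f_2(x)=2|x|$, so
that $X^*=\{0\}$ and $f^*=0$. At nonpositive points we may use
$d_1=1$ and $d_2=-2$. For every integer $\ell\le0$, two steps of
(\ref{qdsm}) then move the pair of estimates as follows:
\[
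(\ell,\ell)\ \mapsto\ (\ell-1,\ell)\ \mapsto\ (\ell-1,\ell-1).
\]
Starting from $(0,0)$, we get $x_1(k)=-\lceil k/2\rceil$, and
therefore $f(\hat x_1(k))\ge(k-1)/4$.

The additional term disappears if each agent remembers its last
rounding error $e_i(k)$. Set $e_i(0)=0$ and
\begin{equation}\label{ef}
\begin{aligned}
v_i(k)&=\sum_{j=1}^n a_{ij}(k)x_j(k)-\alpha d_i(k)+e_i(k),\\
x_i(k+1)&=q(v_i(k)),\\
e_i(k+1)&=v_i(k)-x_i(k+1).
\end{aligned}
\end{equation}
Only the quantized vectors $x_i(k)$ are transmitted, but each agent
stores one more real vector. (Real-valued storage is already granted
in \cite[Theorem 2]{source} for the time averages.)

\begin{theorem}\label{feedback}
Under Assumptions \ref{weights}--\ref{bounded}, the method
(\ref{ef}) satisfies, for all $i$ and $k\ge1$,
\[
f(\hat x_i(k))\le f^*+\frac{n\,\dist^2(y(0))}{2\alpha k}
+4nLD\eps+3nL\rho .
\]
In particular, (\ref{target}) holds for all $k\ge1$.
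\end{theorem}

\vskip .2pc
\begin{proof}
Lemma \ref{disagreement} applies with
$p_i(k)=-\alpha d_i(k)+e_i(k)-e_i(k+1)$, which has norm at most
$\eps$. Averaging (\ref{ef}) over the agents shows that
$z(h)=y(h)+\bar e(h)$ satisfies (\ref{virtual}). Hence Lemma
\ref{step} applies with $z=z(h)$ and $r=D\eps+\rho$, and averaging
over $h<k$ gives the bound. The last assertion follows from
(\ref{slack}) and $\rho\le\eps$.
\end{proof}

\vskip .2pc
For fixed $k$, the bounds of Theorems \ref{rounded} and
\ref{feedback} both tend to that of Theorem \ref{main} as
$Q\to\infty$. For Theorem \ref{feedback}, this convergence is uniform
in $k$.

\section{Conclusions}\label{concl}

The polynomial error bound for the distributed subgradient method
follows from one induction over sets of agents and the usual estimate
for a subgradient step. The induction uses only the size of the
perturbations, so it also shows that rounding does little harm to
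agreement. Rounding can, however, stall the network average or make
it drift. For this reason the quantized bound of \cite{source} needs
either an additional term or a change in the method, and we have
proved a version of each kind. Our argument uses double stochasticity
to make $T$ a random set with expected size $|S|$. We do not know
whether an equally short argument exists for methods that dispense
with this assumption.

\end{document}
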